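# Limits of Parallel Speedup for Convolutional Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $M$ cores can accelerate the convolutional sparse coding of a signal of length $T$ with a fixed dictionary. We consider all algorithms that use the samples through sign tests and arithmetic of bounded degree. Suppose that the dictionary is well conditioned and has a pattern outside a small explicit family. Then the optimal worst-case time to reach relative accuracy $\epsilon$ is $T/M+\min(T,\log(1/\epsilon))$, up to factors polylogarithmic in $T$ and $M$. In particular, exact solutions admit only a polylogarithmic speedup. We also classify all dictionaries with one pattern, with no conditioning assumption. With polynomially many tests per round, the exact solution takes $O(\log T)$ rounds inside the explicit family and $\Omega(T/\log T)$ rounds outside it.

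## 1 Introduction

Convolutional sparse coding describes a long recording by a few short patterns and the times at which they occur. The code is usually computed by coordinate descent (CD), FISTA or ADMM ([4, 5, 6]). Since distant parts of the signal interact weakly, Moreau, Oudre and Vayatis proposed to give one time segment to each of $M$ cores ([1], developed in [2, 3]). Their algorithm, DICOD, is reported to be almost $M^2$ times faster than greedy CD when the segments are long compared to the patterns. One factor $M$ comes from the cost of the greedy search in the baseline ([2]). This leaves open how much the best parallel algorithm can gain over the best sequential one.

Known lower bounds do not answer this question. Some concern one algorithm, such as asynchronous stochastic CD ([7]), and others hide the objective behind an oracle ([8]). Solution paths with exponentially many pieces are known for the SVM and the Lasso ([9, 10]), but their design matrices are built for that purpose. Here the matrix is imposed by the dictionary. It is banded and shift invariant, and it can be arbitrarily close to an isometry. On the algorithmic side, Radons ([11]) solves tridiagonal absolute value equations exactly in near-linear time, under a norm condition.

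In this paper we determine the optimal speedup, up to logarithmic factors, for algorithms of bounded degree and well-conditioned dictionaries with a non-exceptional pattern. It is linear up to about $T/\log(1/\epsilon)$ cores and then stops growing. The lower bound allows free communication, so it is not caused by interferences or delays. It comes from a two-dimensional plane of signals on which the solution takes exponentially many supports. The upper bound comes from an exact sequential solver that runs in time $O(T\log^2T)$. Finally, we show that the exceptional patterns are exactly the single patterns for which exact coding parallelizes.

Several ideas are borrowed. Deriving parallel lower bounds from low-dimensional families of inputs is due to Mulmuley ([12]). The link between signs of minors and crossing paths is classical ([13]), as is the link between signs of minors and multiple solutions of complementarity problems ([14]). Our solver fixes one sign at a time, as in [11, 15], and the use of overlapping windows is standard ([16]).

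## 2 Parallel Convolutional Sparse Coding

### 2.1 The coding problem and the parallel model

The dictionary has $K$ patterns of length $S$ with values in $\mathbb R^P$. The signal $x$ has length $T\ge 2S$, and the code $z$ has $K$ channels of length $L=T-S+1$. We write $\boldsymbol Dz$ for the convolution $z*\boldsymbol D$. For a fixed $\lambda>0$, the problem is
$$z^*=\arg\min_z E(z),\qquad E(z)=\tfrac12\|x-\boldsymbol Dz\|_2^2+\lambda\|z\|_1. \tag{1}$$
Let $G=\boldsymbol D^\top\boldsymbol D$ and $\beta=\boldsymbol D^\top x$. The matrix $G$ couples only times at distance less than $S$, and $z$ is optimal if and only if
$$(\beta-Gz)_j\in\lambda\,\partial|z_j|\quad\text{for every coordinate } j. \tag{2}$$
For $\epsilon\in[0,\frac12]$, an *$\epsilon$-solution* is a code with $E(z)-E(z^*)\le\epsilon E(0)$. We set
$$b=\min\big(T,\log_2(1/\epsilon)\big).$$
The positive constants $c,C$, which may change from line to line, and those in $O(\cdot)$ depend only on the dictionary.

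The $M$ cores share a memory that initially holds $x$, and they must write out the code. In one *step*, each core performs one memory access, arithmetic operation or sign test. Quantities that depend on the samples cannot be rounded or used as addresses. Once the outcomes of the earlier tests are fixed, every stored number is thus a quotient of two polynomials in $x$. The algorithm has *degree* $\Delta$ if these polynomials have degree at most $\Delta$. With fixed parameters, CD, DICOD, FISTA and ADMM have degree 1, or degree 2 if they evaluate the cost.

Our lower bound holds in a more generous model. In one *round*, the algorithm learns the signs of $M$ such quotients, chosen freely from the earlier answers. At the end it outputs one such quotient per coordinate. Everything else is free, including communication and the solution of linear systems in submatrices of $G$. An algorithm with $r$ steps uses at most $r$ rounds.

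### 2.2 An exact solver on overlapping windows

Suppose that the spectrum of $G$ lies in $[g_-,g_+]$, with $0<g_-<g_+$. Put $N=\mathrm{Id}-G/g_+$, $\beta'=\beta/g_+$ and $\lambda'=\lambda/g_+$, so that $\|N\|\le q=1-g_-/g_+<1$. By (2), $z^*=\mathrm{Sh}(u^*)$, where
$$u^*=\beta'+N\,\mathrm{Sh}(u^*),\qquad \mathrm{Sh}(u)_j=(u_j-\lambda')_+-(-u_j-\lambda')_+. \tag{3}$$

We call the $2KL$ functions $m(u)=\pm u_j-\lambda'$ the *margins*. A margin is *on* if $m(u^*)>0$ is known, *off* if $m(u^*)\le0$ is known, and *open* otherwise. Let $\Phi$ be obtained from $\mathrm{Sh}$ by replacing $(m)_+$ with $m$ for the margins that are on, and with $0$ for those that are off. Let $\Psi$ be the affine map obtained by also replacing $(m)_+$ with $0$ for the open margins.

**Algorithm 1** Exact convolutional sparse coding

**Require:** $\boldsymbol D,x,\lambda$, and $h=\lceil C_0\log T\rceil$ for a large constant $C_0$. All margins start open.

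**Repeat**

1. Let $v$ solve $v=\beta'+N\Psi(v)$, and let $\delta^2$ be the sum of the squared open margins at $v$. If $\delta=0$, return $\mathrm{Sh}(v)$.
2. Find an open margin $m_0$, located at a time $t_0$, with $|m_0(v)|\ge c\delta/\sqrt T$.
3. Let $\tilde u$ be the result of $h$ iterations of $u\mapsto\beta'+N\Phi(u)$ started at $v$. Compute $\tilde u$ within distance $hS$ of $t_0$.
4. Among the open margins within that distance, take the one with the largest $|m(\tilde u)|$. Label it on if $m(\tilde u)>0$ and off otherwise. If it is on, label the other margin of the same coordinate off.

The vector $v$ is kept implicitly in a tree, described in Section 4.3. With $M$ cores, each core takes a segment of at most $\lceil L/M\rceil$ times and extends it by $O(\log(T/\epsilon))$ times on each side, within $[0,L)$. It runs Algorithm 1 with the coefficients outside this window set to zero, and outputs the result on its own segment. No messages are exchanged.

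## 3 Limits of the Speedup

### 3.1 Optimal running time

Let $\mathcal S[t]=\sum_\tau\langle \boldsymbol D_k[\tau+t],\boldsymbol D_k[\tau]\rangle$ be the autocorrelation of a pattern $\boldsymbol D_k$. A *lag* is an integer $t\ge1$ with $\mathcal S[t]\ne0$. The pattern is **exceptional** if, for some integer $a\ge1$,
$$\text{all its lags lie in }\{a,2a\}\quad\text{and}\quad \mathcal S[a]^2\,\mathcal S[2a]\le0 .$$

**Theorem 1.** *Fix a dictionary with the following two properties.*

**H 1.** *There are $0<g_-<g_+$ such that the spectrum of $G$ lies in $[g_-,g_+]$ for every $T$.*

**H 2.** *At least one pattern is not exceptional.*

*(i) Any algorithm of degree $\Delta$ that returns an $\epsilon$-solution for every $x$, possibly randomized with success probability $2/3$, needs in the worst case at least*
$$\frac{c\,b}{\log(2M\Delta)}-C\quad\text{rounds.}$$

*(ii) The algorithm of Section 2.2 has degree 2 and returns an $\epsilon$-solution in $O\big((T/M+b+\log T)\log^2T\big)$ steps. On one core, it returns $z^*$ in $O(T\log^2T)$ steps. This part uses only H 1.*

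For one pattern, H 1 says that its Fourier transform never vanishes. In general it forces $K\le P$, so overcomplete dictionaries are not covered. H 2 holds as soon as one pattern has three lags.

Writing the output takes at least $\max(1,L/M)$ steps, which gives the following consequence.

**Corollary.** *Under H 1 and H 2, the optimal worst-case number of steps $t_M$ of an algorithm of degree 2 satisfies*
$$c\Big(\frac TM+\frac b{\log 2M}\Big)\le t_M\le C\Big(\frac TM+b+\log T\Big)\log^2T .$$
*Hence the optimal speedup $t_1/t_M$ is $\min(M,T/b)$, up to factors polylogarithmic in $T$ and $M$. For exact solutions it is $O(\log^2T\,\log 2M)$.*

Without any bound on the degree, $r$ steps give $\Delta\le2^r$, and (i) still yields $r\ge c\min(\sqrt b,\ b/\log 2M)$.

These are worst-case bounds, and the obstruction appears at high accuracy. They do not conflict with the gains measured in [1] at a fixed tolerance. They do limit every convergence rate that holds uniformly over signals. For $r\le cT/\log(2M\Delta)-C$, no method can guarantee a relative cost gap below $(2M\Delta)^{-C(r+1)}$ after $r$ rounds.

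### 3.2 Classification of single patterns

**Theorem 2.** *Let the dictionary consist of one nonzero pattern, and consider the exact solution of (1).*

*(i) If the pattern is not exceptional, any algorithm of degree $\Delta$ needs at least $cT/\log(2M\Delta)-C$ rounds.*

*(ii) If it is exceptional, $O(\log T)$ rounds suffice, with $\Delta=1$ and $M=T^{O(1)}$.*

For example, the patterns $(1,\eta,\eta)$ and $(1,\eta,-\eta)$ both have nearly orthonormal shifts when $\eta>0$ is small. With polynomially many tests per round, the first needs $\Omega(T/\log T)$ rounds and the second needs $O(\log T)$. Weak dependence between segments therefore does not decide whether exact coding can be parallelized.

## 4 Proofs

In Sections 4.1 and 4.2, we fix a non-exceptional pattern with largest lag $\ell$, and we identify its coordinates with times. We write $G[B,B']$ for a submatrix and $G_B=G[B,B]$. Each $G_B$ is positive definite, because the shifts of a nonzero pattern are linearly independent.

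### 4.1 A block with two solutions

Given an entry set $U$ and an exit set $V$ of the same size, define for finite $B\supseteq U\cup V$
$$\tau(B)=\det\big(G_B^{-1}[V,U]\big)=\pm\frac{\det G[B\setminus U,\,B\setminus V]}{\det G_B}. \tag{4}$$
The second equality is Jacobi's identity, whose sign depends only on the index sets.

**Lemma 1.** *There are finite sets $A,A'$, a set $U$ of one or two times and a disjoint translate $V=U+p$ with the following properties.*

*(a) Both $A$ and $A'$ begin with $U$ and end with $V$, and $\tau(A)\tau(A')<0$.*

*(b) With $\Gamma=A\cup A'$, the set $\Gamma\setminus V$ lies more than $\ell$ to the left of $(\Gamma\setminus U)+p$.*

*Proof.* The *sign* of a sequence of lags $(t_i)$ is the sign of $\prod_i(-\mathcal S[t_i])$. A *track* is an increasing sequence of times whose steps are lags, such that the first step, the last step and at least one of any two consecutive steps equal $\ell$. The matrix $G_B$ of a track is tridiagonal. The entry of $G_B^{-1}$ between its two ends is therefore $\prod_i(-\mathcal S[t_i])/\det G_B$, which has the sign of its sequence of steps.

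*Case 1: two sequences of lags have equal sums and opposite signs.* Insert the same large number of steps $\ell$ in both, so as to obtain two tracks $A,A'$ from $0$ to the same time $p$. Their signs are still opposite, and we take $U=\{0\}$.

*Case 2: the sign of a sequence depends only on its sum.* There is then a lag outside $\{\ell,\ell/2\}$. Otherwise, as the pattern is not exceptional, the lags would be $a$ and $2a$ with $\mathcal S[2a]>0$, and the sequences $(a,a)$ and $(2a)$ would have opposite signs. Let $\ell'$ be the largest lag outside $\{\ell,\ell/2\}$. Its additive order $d$ modulo $\ell$ is at least 3.

Take $U=\{0,\ell'\}$ and let $p$ be a large multiple of $\ell$. Let $A$ be the union of the two tracks from $U$ to $V$ whose steps all equal $\ell$. The set $A'$ is also a union of two tracks, starting at $0$ and at $\ell'$. Their steps equal $\ell$, except for $d$ *short* steps $\ell'$, placed more than $3\ell$ from each other and from the ends. These occur in the following order:

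- the second track takes $d-2$ short steps, so its residue modulo $\ell$ moves from $\ell'$ to $(d-1)\ell'$;
- the first track takes one, and moves from residue $0$ to $\ell'$;
- the second track takes one more, and moves to residue $0$.

The residues never meet, so the tracks are disjoint. They end at $p+\ell'$ and at $p$, so they have exchanged their exits.

We claim that, for $B\in\{A,A'\}$, the expansion of $\det G[B\setminus U,B\setminus V]$ has only one nonzero term, the one that matches each point to its successor on its track. Let $\pi:B\setminus V\to B\setminus U$ be a bijection with $G[\pi(j),j]\neq0$ for all $j$.

Take $j\in B\setminus V$ such that $[j,j+\ell)$ does not contain both ends of a short step. Let $e$ be the number of tracks that reach time $j+\ell$ or later. Below $j+\ell$, the domain of $\pi$ has $e$ more points than its range, so at least $e$ of these points are sent to $j+\ell$ or beyond. They must lie in $[j,j+\ell)$, which contains exactly $e$ points of $B\setminus V$. Hence $\pi(j)=j+\ell$.

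For each short step from $i$ to $i+\ell'$, this leaves the point $i$ and at most one point $k$ of the other track, with $i+\ell'-\ell<k<i$. The only alternative to matching them to their successors is $\pi(i)=k+\ell$ and $\pi(k)=i+\ell'$. Both displacements would then be lags strictly between $\ell'$ and $\ell$, so both would equal $\ell/2$. But their sum is $\ell+\ell'$. This proves the claim.

The determinant is thus unchanged when the entries that link the two tracks are set to zero. By (4), $\tau(B)$ has the same sign as for two uncoupled tracks. This is the sign of all their steps together, times the sign of the permutation from entries to exits. The steps sum to $2p$ for both $A$ and $A'$, and the permutations differ. Hence $\tau(A)\tau(A')<0$.

In both cases, (b) holds because $U\subset[0,\ell)$ and every track begins and ends with a step $\ell$. ∎

Among all pairs of subsets of $\Gamma$ that satisfy (a), choose one whose symmetric difference $X$ is smallest. We call it $A,A'$ again and set $\Gamma=A\cup A'$. Property (b) is preserved.

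**Lemma 2.** *There are signs $(\sigma_j)_{j\in X}$, a vector $y^\circ$ on $\Gamma\setminus U$, and vectors $f^A,f^{A'}$ such that, for $B\in\{A,A'\}$, the vector $f^B$ is supported in $B\setminus V$ and*
$$Gf^B=y^\circ\ \text{ on }B\setminus U,\qquad \sigma_jf^B_j>0\ \text{ on }X\cap B,\qquad \sigma_j(Gf^B-y^\circ)_j>0\ \text{ on }X\setminus B. \tag{5}$$

*Proof.* Every set $B\ne A,A'$ with $A\cap A'\subseteq B\subseteq\Gamma$ has $\tau(B)=0$. Otherwise it would form a closer pair with $A$ or with $A'$.

Let $\theta\in[0,1]^\Gamma$ be equal to 1 on $A\cap A'$. Consider the square homogeneous system in $\zeta\in\mathbb R^\Gamma$ and $s\in\mathbb R^U$, with $s$ extended by zero:
$$\theta_j(G\zeta)_j+(1-\theta_j)\zeta_j-s_j=0\quad(j\in\Gamma),\qquad \zeta_j=0\quad(j\in V).$$
Its determinant $F(\theta)$ is affine in each $\theta_j$, and the Schur complement formula gives $F(\mathbf 1_B)=\tau(B)\det G_B$. For $\theta=(1-\alpha)\mathbf 1_A+\alpha\mathbf 1_{A'}$, it follows that
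$$F(\theta)=(1-\alpha)^{|X|}F(\mathbf 1_A)+\alpha^{|X|}F(\mathbf 1_{A'}).$$
This vanishes for some $\alpha\in(0,1)$. Let $(\zeta,s)$ be a nonzero solution for this $\alpha$.

For $j\in X$, either $\zeta_j(G\zeta)_j<0$ or both factors vanish. In the second case, $(\zeta,s)$ remains a solution when $\theta_j$ is reset to $\mathbf 1_A(j)$. The determinant then equals $(1-\alpha)^{|X|-1}F(\mathbf 1_A)\ne0$, a contradiction. So $\zeta_j(G\zeta)_j<0$ on all of $X$.

Let $f^A$ be the restriction of $\zeta$ to $A$, and let $f^{A'}=f^A-\zeta$. Define $y^\circ=Gf^B$ on $B\setminus U$ for both sets $B$. This is consistent, since $G\zeta=0$ on $(A\cap A')\setminus U$. Finally, take $\sigma_j=\operatorname{sign}\zeta_j$ on $A\setminus A'$ and $\sigma_j=-\operatorname{sign}\zeta_j$ on $A'\setminus A$. The two quantities required to be positive in (5) are then $|\zeta_j|$ and $|(G\zeta)_j|$. ∎

The two vectors satisfy the same optimality conditions everywhere except on $U$. We now use this to double the number of solutions at each block, going backward in time.

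### 4.2 Proof of the lower bounds

**Chaining the blocks.** For $k=1,\dots,n$, a subscript $k$ denotes translation by $(k-1)p$, so that $V_k=U_{k+1}$. Let $\Omega=\bigcup_k\Gamma_k\subseteq[0,Cn]$, and copy the signs $\sigma$ to each $X_k$.

We construct one vector $y$ on $\Omega\setminus U_1$ and, for each word $\omega\in\{A,A'\}^n$, a vector $w^\omega$ on $\Omega$. For every $k$, with $B=\omega_k$, the vector $w=w^\omega$ will vanish on $\Gamma_k\setminus B_k$ and satisfy
$$Gw=y\ \text{ on }B_k\setminus U_k,\qquad \sigma_jw_j\ge1\ \text{ on }X_k\cap B_k,\qquad \sigma_j(Gw-y)_j\ge1\ \text{ on }X_k\setminus B_k. \tag{6}$$

Start with $w=0$ on $V_n$ and treat $k=n,\dots,1$ in turn. Suppose that, for each choice of $\omega_{k+1},\dots,\omega_n$, the values of $w$ on $V_k$ and to its right are defined and bounded by a common number $R\ge1$. Set $y=\Lambda Ry^\circ$ on $\Gamma_k\setminus U_k$, where $\Lambda$ is a large constant.

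For each $B\in\{A,A'\}$, the equations in (6) determine $w$ on $B_k\setminus V_k$, because $G[B\setminus U,B\setminus V]$ is invertible by (4). By linearity, on $\Gamma_k$ and on $X_k$ respectively,
$$w=\Lambda Rf^B+O(R),\qquad Gw-y=\Lambda R\,(Gf^B-y^\circ)+O(R),$$
with constants independent of $\Lambda$. For $\Lambda$ large, (5) gives the inequalities in (6). By Lemma 1(b), the conditions for block $k$ involve no value to the left of $U_k$, so later stages do not affect them.

Each stage multiplies $R$ by a constant, so all entries are bounded by $C^n$. Finally, extend $y$ to a vector $y^\omega$ by setting $y^\omega=Gw^\omega$ on $U_1$. The $2^n$ vectors $y^\omega$ differ only on $U_1$, which has at most two points.

**The hard signals.** Assume that $\Omega\subseteq[0,L)$. On $\Omega\setminus\bigcup_kX_k$, set $\sigma_j=1$ and $z^\circ_j=\lambda$. Extend all vectors by zero to the $KL$ coordinates. Choose $\nu=\lambda C^{-n}$ so that all entries of $\nu w^\omega$, $\nu y^\omega$ and $\nu(Gw^\omega-y^\omega)$ have modulus less than $\lambda$. Define
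$$x^\omega=\boldsymbol DG^{-1}(\lambda\sigma+Gz^\circ+\nu y^\omega),\qquad z^\omega=z^\circ+\nu w^\omega .$$
For this signal, $\beta-Gz^\omega=\lambda\sigma-\nu(Gw^\omega-y^\omega)$. On the union of the selected sets $B_k$, this equals $\lambda\sigma_j$, and $z^\omega_j$ has sign $\sigma_j$. Elsewhere it has modulus less than $\lambda$, and $z_j^\omega=0$. By (2), $z^\omega$ is the solution for $x^\omega$.

All the signals $x^\omega$ lie in one affine plane. Fix $j\in X$, with copies $j_1,\dots,j_n$. By (6), $\sigma_jz^\omega_{j_k}$ is either $0$ or at least $\nu$, according to $\omega_k$. So any code $z$ with $\|z-z^\omega\|_2<\nu/2$ reveals $\omega$ through the signs of the $n$ numbers $\sigma_jz_{j_k}-\nu/2$.

Under H 1, we have $E(0)\le C\lambda^2n$, and an $\epsilon$-solution satisfies $\frac{g_-}2\|z-z^\omega\|_2^2\le\epsilon E(0)$. Take $n=\lfloor cb\rfloor$ with $c$ small. If $n=0$ there is nothing to prove. Otherwise $\Omega$ fits in $[0,L)$ and every $\epsilon$-solution reveals $\omega$.

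**Counting.** On $\mathbb R^2$, any $m$ polynomials of degree at most $\Delta$ take at most $(Cm\Delta)^2$ sign vectors in $\{-,0,+\}^m$ ([17]). We apply this to numerators and denominators. On our plane, a deterministic algorithm with $r$ rounds has at most $(CM\Delta)^{2r}$ sequences of answers. For each of them, its output reveals at most $(Cn\Delta)^2$ words.

For a randomized algorithm, some value of the random seed succeeds on at least two thirds of the words. Hence
$$\tfrac23\,2^n\le(CM\Delta)^{2r}(Cn\Delta)^2,$$
which proves Theorem 1(i).

When $\epsilon=0$, the argument uses H 1 only to invert $G$. This matrix is invertible for every single nonzero pattern, so Theorem 2(i) follows as well. ∎

### 4.3 Proof of Theorem 1(ii)

**Correctness.** Assume that the current labels are correct. Then $u^*$ is a fixed point of $u\mapsto\beta'+N\Phi(u)$. This map is a $q$-contraction, because the last rule of step 4 keeps $\Phi$ 1-Lipschitz. Since $\|\Phi(v)-\Psi(v)\|_2\le\delta$, we get
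$$\|u^*-v\|_2\le\frac{\delta}{1-q},\qquad\|u^*-\tilde u\|_2\le\frac{q^h\delta}{1-q}. \tag{7}$$
In particular, the output is correct when $\delta=0$.

Suppose that $\delta>0$, and put $e=\Phi(u^*)-\Psi(u^*)$. Each nonzero entry of $e$ is, up to sign, an open margin at $u^*$. By (7), $\|e\|_2\le C\delta$. The linear part $\Pi$ of $\Psi$ is diagonal with entries 0 or 1, and
$$u^*-v=\sum_{i\ge0}(N\Pi)^iNe .$$
At time $t_0$, the terms with $i<h$ involve only entries of $e$ within distance $hS$. Let $\mu$ be the largest modulus at $u^*$ of an open margin within that distance. Then
$$c\delta/\sqrt T\le|m_0(v)|\le\mu+C\sqrt T\,\mu+Cq^h\delta .$$
For $C_0$ large, this gives $\mu\ge c\delta/T$, and (7) gives $\|u^*-\tilde u\|_2<\mu/2$. The margin chosen in step 4 therefore has $|m(\tilde u)|>\mu/2$, and it has the same sign at $u^*$. The two margins of a coordinate have a negative sum, so both labels given in step 4 are correct. The algorithm stops after at most $2KL+1$ passes.

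**Cost.** Cut the time axis into pieces of length between $S$ and $2S$, and build a balanced binary tree on them. Consider the interval $J$ of a node. Since $\|N_J\Pi_J\|<1$, the equations for $v$ on $J$ determine $v_J$ as an affine function of the values of $\Psi(v)$ on the two adjacent pieces. The node stores two functions of these values:

- the affine map that gives $\Psi(v)$ on the first and last pieces of $J$;
- the quadratic polynomial that gives the sum of the squared open margins in $J$.

These are $O(1)$ numbers. They are obtained from those of the two children by solving a linear system of size $O(1)$ at their interface. This system is nonsingular because the one on $J$ is. A change of label thus costs $O(\log T)$.

The root gives $\delta^2$, and a descent from the root gives $v$ on any piece in $O(\log T)$ steps. Always descending to the child with the larger sum leads to a piece that carries at least $\delta^2/(2T)$, which implements step 2. Step 3 needs $v$ only within distance $2hS$ of $t_0$, and costs $O(\log^2T)$. The total is $O(T\log^2T)$. The matrices that we invert depend only on the labels, so all stored numbers have degree at most 2 in $x$.

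**Several cores.** The problem on a window has a principal submatrix of $G$ as its matrix. The same analysis applies, and the cost is $O(\log^2T)$ per time in the window.

Let the overlap be $h'S$. Run $h'$ iterations of the $q$-contraction $z\mapsto\mathrm{Sh}(\beta'+Nz)$ from zero, for the full problem and for one window. The two results agree on the segment of that window. Both minimizers have norm at most $\|\beta\|_2/g_-$. Summing over the segments, the output $z$ satisfies $\|z-z^*\|_2\le C\sqrt T\,q^{h'}\|x\|_2$.

If $\lambda\ge\|\beta\|_\infty$, then $z=z^*=0$. Otherwise $\lambda\le C\|x\|_2$, and (2) gives
$$E(z)-E(z^*)\le2\lambda\|z-z^*\|_1+\tfrac{g_+}2\|z-z^*\|_2^2\le CTq^{h'}E(0).$$
So $h'=O(\log(T/\epsilon))$ suffices. For $\epsilon=0$, the window is the whole signal. In all cases its length is $O(T/M+b+\log T)$. ∎

### 4.4 Proof of Theorem 2(ii)

The problem splits over the residues modulo $a$, so we may assume that $a=1$. Multiplying $z[t]$ by $1$, $(-1)^t$ or $(-1)^{\lfloor t/2\rfloor}$ makes all off-diagonal entries of $G$ nonpositive. The last choice is used when $\mathcal S[1]=0<\mathcal S[2]$.

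Fix $x$. For an interval $J$, minimize $E$ over $z_J$, with arbitrary fixed values at the at most four neighbors of $J$. Let $\mathcal P(J)\subseteq\{-,0,+\}^J$ be the set of sign vectors obtained in this way.

**Lemma 3.** $|\mathcal P(J)|=O(|J|^8)$.

*Proof.* Let $w$ be the difference of two such minimizers, including their boundary values. By (2) and the monotonicity of the subdifferential, $w_t(Gw)_t\le0$ on $J$.

Join two times when their distance is at most 2. A connected component $Q$ of $\{w>0\}$ cannot lie inside $J$, since we would then have
$$0\ge\sum_{t\in Q}w_t(Gw)_t\ge w_Q^\top G_Qw_Q>0 .$$
The same holds for $\{w<0\}$. So every $t\in J$ with $w_t\ne0$ is joined to the outside of $J$ by a path on which $w$ has constant sign.

Suppose that $w$ has strictly alternating signs at five times $t_1<\dots<t_5$ of $J$ with equal parity. By symmetry, assume that the path from $t_3$ leaves $J$ on the left. It crosses both $[t_1,t_2]$ and $[t_2,t_3]$. The path from $t_2$ has the opposite sign and crosses one of these intervals. Both paths meet every pair $\{t,t+1\}$ in that interval, so the sign of $w$ alternates at every step there. The two ends of the interval then have the same sign, a contradiction.

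Encode a sign vector by the $2|J|$ events $z_t>0$ and $z_t\ge0$. A shattered set of events contains at most one event per time. If it had nine elements, five of their times would have equal parity. Two opposite alternating outcomes on these five events would give a difference $w$ of the kind just excluded. The VC dimension is thus at most 8. By Sauer's lemma ([18]), the family has at most $\sum_{i\le8}\binom{2|J|}{i}$ members. ∎

We compute $\mathcal P(J)$ along a balanced binary tree of intervals, from the leaves up. A single time has three candidate signs. If $J$ has children $J_1,J_2$, then $\mathcal P(J)\subseteq\mathcal P(J_1)\times\mathcal P(J_2)$, which leaves polynomially many candidates.

For a given candidate, the equalities in (2) express $z_J$ as an affine function of $x$ and of the boundary values. The candidate belongs to $\mathcal P(J)$ if and only if some boundary values satisfy the remaining $O(|J|)$ strict or weak affine inequalities. The coefficients of these at most four unknowns do not depend on $x$. Fourier–Motzkin elimination therefore reduces the question to the signs of polynomially many affine functions of $x$.

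Each level of the tree thus takes one round. The root has no neighbors, so its set contains only the sign vector of $z^*$. Once this vector is known, (2) gives $z^*$ as an affine function of $x$. ∎
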